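# Database-friendly Random Projections: Both Tails at Once

Claude

*Autonomous unpublished manuscript*

Achlioptas proved that a random matrix with entries in $\{-1,0,+1\}$, suitably scaled, gives a Johnson–Lindenstrauss embedding with the same dimension bound as a Gaussian matrix. His proof, like its later simplifications, uses one argument to show that distances are unlikely to grow and another to show that they are unlikely to shrink. Here we prove the theorem, for both of his distributions and with his constants, by a single argument. It rests on one inequality between central moments, which we check for a single matrix entry and extend to sums by expanding a square.

## 1. INTRODUCTION

Take a wide table of numbers, toss a coin for each column to decide whether to add it or subtract it, and write down the total for every row. After logarithmically many repetitions, these totals capture the distances between the rows.

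That so few numbers can suffice was discovered by Johnson and Lindenstrauss [8]: any $n$ points in Euclidean space can be mapped to $O(\epsilon^{-2}\log n)$ dimensions while squared distances change by factors between $1-\epsilon$ and $1+\epsilon$. That coin tosses achieve the same explicit bound as Gaussians is the theorem of Achlioptas [1].

### 1.1. Our contribution

We give a short, self-contained proof of that theorem. Logarithms are natural, and the condition $\epsilon<3/2$ only ensures that the denominator of $k_0$ is positive.

THEOREM 1.1 ([1]). *Let $P$ be a set of $n$ points in $\mathbb R^d$, written as row vectors. Let $0<\epsilon<3/2$ and $\beta>0$, and let $k$ be a positive integer with*

$$k\ \ge\ k_0=\frac{4+2\beta}{\epsilon^2/2-\epsilon^3/3}\,\log n\ .$$

*Let $R$ be a $d\times k$ matrix whose entries $r_{ij}$ are drawn independently from one of two distributions:*

- *the values $+1,-1$ with probabilities $1/2,1/2$;*
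- *the values $+\sqrt3,\,0,\,-\sqrt3$ with probabilities $1/6,\,2/3,\,1/6$.*

*Put $f(u)=uR/\sqrt k$. Then, with probability at least $1-n^{-\beta}$, all $u,v\in P$ satisfy*

$$(1-\epsilon)\|u-v\|^2\le\|f(u)-f(v)\|^2\le(1+\epsilon)\|u-v\|^2\ .$$

The whole proof is in Sections 4–6.

**One argument for both tails.** The upper and lower deviations are bounded in the same line, with a $\pm$ sign. The only tail calculation left is the familiar one for the upper tail of a Chi-square variable.

**One argument for both distributions.** Besides independence, we use only that each entry $r$ satisfies

$$r\text{ is symmetric},\qquad \mathbf E(r^2)=1,\qquad r^2\le3\ . \tag{1}$$

Both distributions plainly do.

**By-products.** The proof gives a slightly smaller $k_0$. It also shows that limited independence among the entries suffices, with no increase in $k_0$. We record both facts at the end.

## 2. PREVIOUS WORK

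Following the Gaussian analyses of Indyk and Motwani [6] and Dasgupta and Gupta [3], proofs of Theorem 1.1 apply Chernoff's method to independent copies of $Q^2$. Here $Q$ is the inner product of a unit vector with a column of $R$. Achlioptas [1] shows by a balancing argument that the flat vector maximizes the even moments of $Q$, compares that case with a Gaussian, and treats the lower tail separately.

Matoušek [11] and Indyk and Naor [7] gave simpler proofs for sub-Gaussian entries, without the constants of Theorem 1.1. One can also invoke a Hanson–Wright inequality, as in [10], but this moves the work into that inequality. Even Skórski's recent sharp version [13] gives an exponent of $\epsilon^2/4-\epsilon^3/4+O(\epsilon^4)$ per column, where $\epsilon^2/4-\epsilon^3/6$ is required.

The simplest earlier proof that we know is the sub-Gaussian one, as presented by Garivier and Pilliat [4]. It has five steps.

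1. Verify $\mathbf E(e^{tr})\le e^{t^2/2}$ for each distribution, and deduce the same for $Q$.
2. Bound $\mathbf E(e^{hQ^2})$ by linearizing the square with an auxiliary Gaussian and applying Fubini's theorem.
3. Carry out the Chernoff calculation for the upper tail.
4. Prove $\mathbf E(Q^4)\le3$, and bound $e^{-hQ^2}$ by a truncated Taylor series.
5. Carry out a second, different Chernoff calculation for the lower tail.

In [4] the last step yields $\epsilon^2/4-3\epsilon^3/16$, so reaching $k_0$ takes a somewhat finer estimate, such as the one in [1]. Our proof keeps step 3, replaces steps 1 and 2 by one moment comparison, and has no steps 4 and 5. The argument of [4] does cover more distributions than (1).

The ideas in our comparison have precedents. Hanson and Wright [5] compared the moments of a centered quadratic form in symmetric variables, term by term, with those of a Gaussian form with nonnegative coefficients, losing a constant factor in scale. For $\pm1$ entries, Skórski and Temperoni [14] obtained domination by the central Chi-square moments, through Schur-concavity. Skórski [12] used nonnegativity of moments to treat both tails together for a different sparse construction. In those two papers the quadratic form has no diagonal part, whereas for the second distribution of Theorem 1.1 it does. What we add is the observation that under (1) the term-by-term comparison loses nothing, diagonal included, and takes only a few lines.

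## 3. SOME INTUITION

Why should the lower tail cause extra work? Upper bounds on the moments of $Q^2$ control $\mathbf E(e^{hQ^2})$ for $h>0$, but the series for $\mathbf E(e^{-hQ^2})$ alternates. In fact, this second expectation can exceed its Gaussian counterpart [4].

Fortunately, the theorem does not ask us to match the Gaussian lower tail. The value of $k_0$ comes from the Gaussian *upper* tail, so we may compare both of our tails with that one. For this it is enough to bound the absolute values of the moments of $Q^2-1$, since the sign of $h$ then plays no role.

Subtracting 1 might seem to spoil a term-by-term comparison by introducing negative coefficients. The remedy is to share the 1 among the diagonal terms of $Q^2$ and to treat each $r^2-1$ as a variable of its own, never to be multiplied out.

## 4. PRELIMINARIES AND THE GAUSSIAN CASE

### 4.1. Preliminaries

For a unit vector $\alpha\in\mathbb R^d$, let

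$$Q_j=\sum_{i=1}^d\alpha_ir_{ij}\ ,\qquad Z=\sum_{j=1}^k(Q_j^2-1)=k\left(\|f(\alpha)\|^2-1\right).$$

It suffices to show that, for every such $\alpha$,

$$\Pr\big[\,|Z|>\epsilon k\,\big]\le 2n^{-2-\beta}\ . \tag{2}$$

Indeed, $f$ is linear, so we may apply (2) to $\alpha=(u-v)/\|u-v\|$ for each pair of distinct points. The probability that some pair fails is then at most $\binom n2\cdot2n^{-2-\beta}<n^{-\beta}$.

### 4.2. The Gaussian case

Let $T$ be a standard Normal variable and let $\mu_m=\mathbf E\big((T^2-1)^m\big)$, so that $\mu_0=1$ and $\mu_1=0$. For $|h|<1/2$, the Gaussian integral gives

$$M(h):=\sum_{m\ge0}\mu_m\frac{h^m}{m!}=\mathbf E\big(e^{h(T^2-1)}\big)=\frac{e^{-h}}{\sqrt{1-2h}}=\exp\Big(\sum_{m\ge2}\frac{2^{m-1}}{m}\,h^m\Big). \tag{3}$$

(Termwise integration is valid because $e^{|h|(T^2+1)}$ is integrable.) Exponentiating a series with nonnegative coefficients cannot decrease any coefficient. Hence $\mu_m/m!\ge2^{m-1}/m$ for $m\ge2$, and in particular

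$$\mu_m\ge2^{m-1}\qquad(m\ge2)\ . \tag{4}$$

## 5. TAIL BOUNDS

From now on the entries of $R$ are independent and satisfy (1), and $\alpha$ is any unit vector.

LEMMA 5.1. *For every $\epsilon>0$ and either choice of sign,*

$$\Pr[\pm Z>\epsilon k]\le\big((1+\epsilon)e^{-\epsilon}\big)^{k/2}\ .$$

Since $\log(1+\epsilon)\le\epsilon-\epsilon^2/2+\epsilon^3/3$, the right side is at most $\exp\big(-\frac k2(\epsilon^2/2-\epsilon^3/3)\big)$. For $k\ge k_0$ this is at most $n^{-2-\beta}$, which gives (2) and Theorem 1.1.

We derive Lemma 5.1 from the following comparison, proved in Section 6.

LEMMA 5.2. *For every $j$ and every integer $m\ge0$,*

$$\big|\mathbf E\big((Q_j^2-1)^m\big)\big|\le\mu_m\ .$$

**Proof of Lemma 5.1.** Let $0<h<1/2$. As $Q_j$ is bounded, we may expand the exponential and apply Lemma 5.2 to each term, obtaining $\mathbf E\big(e^{\pm h(Q_j^2-1)}\big)\le M(h)$. The $Q_j$ are independent, so Markov's inequality and (3) give

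$$\Pr[\pm Z>\epsilon k]\le M(h)^ke^{-h\epsilon k}=\left(\frac{e^{-h(1+\epsilon)}}{\sqrt{1-2h}}\right)^k. \tag{5}$$

Take $h=\frac{\epsilon}{2(1+\epsilon)}$, for which $h(1+\epsilon)=\epsilon/2$ and $1-2h=1/(1+\epsilon)$. □

## 6. MOMENT BOUNDS

**Proof of Lemma 5.2.** We begin with a single entry $r$. By (1), the variable $s=r^2-1$ has mean 0 and satisfies $|s|\le2$ and $\mathbf E(s^2)=\mathbf E(r^4)-1\le3\,\mathbf E(r^2)-1=2$. So for $b\ge2$ we have $|\mathbf E(s^b)|\le2^{b-2}\,\mathbf E(s^2)\le2^{b-1}$. Together with (4), and with equality for $b=0,1$, this gives

$$\big|\mathbf E\big((r^2-1)^b\big)\big|\le\mu_b\qquad(b\ge0)\ . \tag{6}$$

We now pass to sums. Since the entries are independent and symmetric, we may assume that every $\alpha_i\ge0$. Let $x_1,\dots,x_d$ be *any* independent symmetric random variables with finite moments, and put $y_i=x_i^2-1$. Because $\sum\alpha_i^2=1$,

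$$Y:=\Big(\sum_i\alpha_ix_i\Big)^2-1=\sum_i\alpha_i^2\,y_i+2\sum_{i<l}\alpha_i\alpha_l\,x_ix_l\ .$$

Expand the $m$th power of the right side as a polynomial in the $x_i$ and $y_i$. Replace $x_i^2$ by $1+y_i$ until no $x_i$ has exponent above one. All coefficients remain nonnegative. A monomial that still contains some $x_i$ is an odd function of $x_i$, so its mean is 0. By independence, the remaining monomials give a finite sum

$$\mathbf E(Y^m)=\sum_{b_1,\dots,b_d}c_{b_1,\dots,b_d}\prod_{i=1}^d\mathbf E\big(y_i^{b_i}\big)\ , \tag{7}$$

whose coefficients are nonnegative and depend only on $\alpha$ and $m$.

We use (7) twice:

$$\big|\mathbf E\big((Q_j^2-1)^m\big)\big|\ \le\ \sum_{b_1,\dots,b_d}c_{b_1,\dots,b_d}\prod_{i=1}^d\mu_{b_i}\ =\ \mu_m\ .$$

The inequality is (7) with $x_i=r_{ij}$, combined with (6). The equality is (7) with standard Normal $x_i$, for then $\sum\alpha_ix_i$ is itself standard Normal. □

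This completes the proof of Theorem 1.1. We close with the two by-products, neither of which was used above.

• **A smaller dimension.** Applying Lemma 5.1 without estimating the logarithm shows that, for every $\epsilon>0$, it suffices to have $k\ge(4+2\beta)\log n\,/\,(\epsilon-\log(1+\epsilon))$.

• **Limited independence.** For any integer $\ell\ge2\epsilon^2k$, Theorem 1.1 remains true if the entries are only $2\ell$-wise independent. For $\epsilon\le1$ and $k=\lceil k_0\rceil$, this means that $O((1+\beta)\log n)$-wise independence suffices. With a larger or unspecified constant in $k$, such a statement is due to Clarkson and Woodruff [2]; see also [9].

To prove it, keep the same $h$ and let $p(x)=\sum x^m/m!$, summed over even $m$ with $0\le m\le\ell$. Under full independence, the multinomial theorem and Lemma 5.2 bound $|\mathbf E(Z^m)|/m!$ by the coefficient of $h^m$ in $M(h)^k$. Hence $\mathbf E(p(hZ))\le M(h)^k$. This persists under $2\ell$-wise independence, since $p(hZ)$ has degree at most $2\ell$ in the entries. For $\lambda=h\epsilon k\le\ell/4$,

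$$\cosh\lambda-p(\lambda)\le\sum_{m>\ell}\frac{\lambda^m}{m!}\le e^{-\ell-1}e^{e\lambda}\le\tfrac12e^{-\lambda}\ ,$$

so $p(\lambda)\ge e^\lambda/2$. As $p$ is positive, even, and nondecreasing on $[0,\infty)$, Markov's inequality gives $\Pr[|Z|>\epsilon k]\le2M(h)^ke^{-h\epsilon k}$. This is the same two-sided bound that (5) provides.
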